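\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Strong anti-Hebbian plasticity stabilizes graph kernels and, in reciprocal networks, approximates minimum vertex cover}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study recurrent networks of logistic neurons, without external input, whose synapses follow a pairwise learning rule. We ask what their attractor landscapes encode at arbitrary network size. Purely Hebbian networks always have a single, globally stable equilibrium. In anti-Hebbian networks without self-synapses, once the plasticity strength $C$ is large enough, the stable equilibria correspond one-to-one to the kernels of the connectivity graph. For reciprocal networks with symmetric parameters these are the maximal independent sets, and the dynamics obey a global guarantee despite this multistability. If vertex costs are written into the initial activities and the weights start at zero, then after a short time the silent neurons always form a vertex cover costing at most $2+\delta$ times the minimum. It suffices that $C$ be polynomial in the maximum degree, in $1/\delta$, and in the ranges of the costs and parameters. For almost every choice of costs and of inhibitory initial weights on the scale $\sqrt C$, the trajectory converges, for all sufficiently large $C$, to a stable equilibrium whose cover is within a factor two of optimal. This factor is sharp.
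\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{pairwise} learning rule sees only two neurons at a time, whereas an optimization problem concerns the whole network. Whether such rules can carry out large-scale optimization depends on the attractor landscape they create. A unique attractor suits a convex objective. Many attractors suggest that the network will stop at an arbitrary local solution. We therefore ask two questions: which attractors does plasticity create in a network of any size, and how good is the one that the network reaches?

For networks with ongoing plasticity, the known general results mostly concern convergence. Symmetric Hebbian networks have an energy function \cite{dong}, and contraction theory gives global stability under parameter restrictions that exclude multistability \cite{kozachkov,centorrino}. Mean-field theory shows that anti-Hebbian plasticity adds an oscillatory component to random networks \cite{clark}. Our starting point is the work of Gong, Chen and Ching \cite{gong}. They showed that strong anti-Hebbian plasticity makes a pair of neurons bistable, and they observed numerically that equilibria multiply in larger networks, notably through interconnecting `choke' points. They regarded this multistability as an obstacle to global solutions, and left open both the theory of larger networks and the objectives these can encode.

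With fixed weights, the link between attractors and combinatorial optimization is classical \cite{tank}. Typical theorems give convergence to a local minimum \cite{vidyasagar}. The closest to ours is due to Mooij and Kryven \cite{mooij}: almost every trajectory of a competitive Lotka--Volterra system on a graph converges to a maximal independent set. Their general guarantee on its quality is the degree-dependent bound shared by all such sets. See \cite{guigues} for related dynamics. On directed graphs, the analogous description of the stable states of combinatorial threshold-linear networks, known as the target-free clique conjecture, was recently disproved \cite{geneson}.

In this study we answer both questions for the input-free logistic model of \cite{gong} under strong plasticity. First, on any directed graph without loops, the stable equilibria of a strongly anti-Hebbian network are exactly indexed by the kernels of the graph. For reciprocal networks with symmetric parameters, the required strength depends on the maximum degree but not on the size. Second, such a reciprocal network, with the costs encoded in its initial state, approximates minimum-weight vertex cover within a factor $2+\delta$. Third, for almost every admissible rescaled initial state, it converges to a stable equilibrium within a factor $2$ once the strength exceeds a threshold depending on that state. No polynomial-time algorithm achieves a constant factor below $2$ under the unique games conjecture \cite{khot}, and a recent preprint announces this assuming only $\mathrm P\ne\mathrm{NP}$ \cite{openai}.

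The accounting behind the factor two is the edge-packing argument of Bar-Yehuda and Even \cite{bye}; see also \cite{kvy}. Anti-Hebbian weights have been read as dual variables in similarity matching \cite{pehlevan}, and the conserved quantity we use resembles the balance laws of deep networks \cite{du}. What we add is that the unmodified learning rule builds an edge packing, keeps the resulting cover, and generically completes it to an equilibrium.

Section II introduces the models. Section III characterizes the equilibria, proves the approximation guarantee, and establishes convergence. Section IV treats choke points and examples showing sharpness. Section V concludes.

\section{Mathematical models of RNN with pairwise plasticity}
\subsection{Networks of arbitrary size}
Let $V$ be a set of $n$ neurons. We write $j\to i$, and call $j$ a predecessor of $i$, if there is a synapse from $j$ to $i$. The model of \cite{gong} is
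\begin{equation}\label{model}
\dot x_i=-a_ix_i+\sum_{j\to i}w_{ij}\phi(x_j),\qquad
\dot w_{ij}=-b_{ij}w_{ij}+c_{ij}\phi(x_i)\phi(x_j),
\end{equation}
with $a_i,b_{ij}>0$ and $\phi(x)=1/(1+e^{-x})$. All solutions are bounded in forward time. We abbreviate
\[
z_i=-x_i,\qquad y_i=\phi(x_i),\qquad \psi_i=\ln(1+e^{x_i})=-\ln(1-y_i).
\]
A neuron is \emph{active} if $y_i\ge1/4$, that is, $z_i\le\ln3$, and \emph{silent} otherwise. An equilibrium is \emph{stable} if all eigenvalues of its Jacobian have negative real part, and \emph{unstable} if one has positive real part.

At an equilibrium put $q_{ij}=-w_{ij}y_j$ and $h_{ij}=b_{ij}/(\lambda+b_{ij})$. For an eigenvector $(\delta x,\delta w)$ with $\re\lambda\ge0$, set $\xi_i=(1-y_i)\delta x_i$. The synaptic equations give $\delta w_{ij}=h_{ij}w_{ij}(\xi_i+\xi_j)$. Hence such a $\lambda$ is an eigenvalue exactly when the following matrix is singular:
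\begin{equation}\label{T}
(T(\lambda)\xi)_i=\frac{\lambda+a_i}{1-y_i}\,\xi_i+\sum_{j\to i}q_{ij}\bigl[\xi_j+h_{ij}(\xi_i+\xi_j)\bigr].
\end{equation}
Note that $\re h_{ij}\ge0$ and $|h_{ij}|\le1$.

An \emph{anti-Hebbian network of strength $C$} is system \eqref{model} on a directed graph $D$ without loops, with
\[
c_{ij}=-C\gamma_{ij},\qquad a_i,b_{ij},\gamma_{ij}\in[\mu,1],\qquad \mu>0.
\]
The upper bound $1$ is a normalization, obtained by rescaling time, the weights and $C$. Let $\Delta\ge1$ bound the number of predecessors of a neuron, and put $L=\ln C$. A \emph{kernel} of $D$ is a set $I$ with no synapse between its members, such that every other neuron has a predecessor in $I$.

\subsection{Reciprocal networks and the covering problem}
An anti-Hebbian network is \emph{reciprocal} if $D$ comes from an undirected graph $G=(V,E)$ and $b_{ij}=b_{ji}$, $\gamma_{ij}=\gamma_{ji}$. Then $w_{ij}-w_{ji}$ decays exponentially, and we take it to be zero initially. We write $i\sim j$ for neighbors. The kernels are now the maximal independent sets of $G$, whose complements are the inclusion-minimal vertex covers.

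Given costs $p_i\in(0,1]$, let $p(S)=\sum_{i\in S}p_i$, and let $\OPT$ be the least cost of a vertex cover. The costs enter the network only through its initial state. We call this state \emph{admissible} if
\begin{equation}\label{init}
x_i(0)=\ln(e^{p_i}-1),\qquad w_{ij}(0)=-\sqrt C\,U^0_{ij},\qquad U^0\in[0,1]^E.
\end{equation}
Thus $\psi_i(0)=p_i$, and zero initial weights are allowed. The output at time $t$ is the set $S(t)$ of silent neurons.

\section{Main Results}
\subsection{Equilibria characterization}
We begin with Hebbian networks, which forget their initial state.

\begin{theorem}\label{hebb}
If all $c_{ij}\ge0$, then on any graph, loops allowed, system \eqref{model} has a unique equilibrium. It is stable and attracts every solution.
\end{theorem}
\begin{proof}
Take two solutions. Let $\overline x_i$ be the larger of their upper limits and $\underline x_i$ the smaller of their lower limits, with corresponding activities $\overline y_i,\underline y_i$. With $k_{ij}=c_{ij}/(a_ib_{ij})$, the two equations of \eqref{model} give
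\[
\underline y_i\sum_{j\to i}k_{ij}\underline y_j^2\le\underline x_i\le\overline x_i\le\overline y_i\sum_{j\to i}k_{ij}\overline y_j^2 .
\]
So either $\underline x_i>0$ or $\overline x_i=\underline x_i=0$. Let $r\ge1$ be least with $\overline x_i\le r\underline x_i$ for all $i$. For $x>0$ we have $d\ln\phi/d\ln x=x(1-\phi(x))\le0.3$, so $\overline y_i\le r^{0.3}\underline y_i$. The display then gives $\overline x_i\le r^{0.9}\underline x_i$, and hence $r=1$. All solutions therefore converge to the same point.

If $T(\lambda)\xi=0$ there with $\re\lambda\ge0$ and $\xi\ne0$, a row with maximal $|\xi_i|$ gives
$a_i\le3(1-y_i)\sum_j|q_{ij}|=3a_ix_i(1-y_i)\le0.9a_i$, which is impossible.
\end{proof}

From now on the network is anti-Hebbian. In this subsection, the constants in $O(\cdot)$ depend only on $\Delta$ and $\mu$. The equilibria solve
\begin{equation}\label{eq}
z_i=y_iu_i,\qquad u_i=C\sum_{j\to i}k_{ij}y_j^2,\qquad k_{ij}=\frac{\gamma_{ij}}{a_ib_{ij}}\in[\mu,\mu^{-2}],
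\end{equation}
and they satisfy $q_{ij}=C(\gamma_{ij}/b_{ij})y_iy_j^2$ and $\sum_jq_{ij}=a_iz_i$. Since $z_i(1+e^{z_i})=u_i=O(C)$, we have $0\le z_i\le2L$ for large $C$.

\begin{lemma}\label{kernel}
Let $\eta=32L/(\mu C)$. There is $C_1=C_1(\Delta,\mu)$ such that for $C\ge C_1$ we have $\eta<1/4$ and the following hold.
\begin{enumerate}
\item At an equilibrium, a neuron with an active predecessor has $y_i\le\eta$.
\item At an equilibrium, a neuron whose predecessors all have $y_j\le\eta$ is active.
\item For each kernel $I$ there is exactly one equilibrium $X_I$ with active set $I$, and it is stable.
\end{enumerate}
\end{lemma}
\begin{proof}
Define the decreasing function $Y$ by $Y(z(1+e^z))=\phi(-z)$, so that \eqref{eq} reads $y_i=Y(u_i)$. In case 1), $u_i\ge\mu C/16$, and so $Y(u_i)\le2L/u_i\le\eta$. In case 2), $u_i=O(L^2/C)$, and so $Y(u_i)\ge1/4$.

For a kernel $I$, consider the box where $y_j\in[1/4,1/2]$ for $j\in I$ and $y_i\in[0,\eta]$ for $i\notin I$. It contains every equilibrium with active set $I$. By the same two estimates, $y\mapsto(Y(u_i))_i$ maps it into itself. For $u>0$ we have $|Y'(u)|\le1/8$, and also $|Y'(u)|\le Y(u)/u$ because $uY(u)$ increases. The Jacobian of the map therefore has entries $O(L)$ in the rows $j\in I$, nonzero only in columns outside $I$, and entries $O(L/C)$ in the other rows. In the norm
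\[
\max\Bigl\{\max_{j\in I}|y_j|,\ \sqrt C\max_{i\notin I}|y_i|\Bigr\}
\]
its Lipschitz constant is $O(L/\sqrt C)$. So the map has a unique fixed point.

At this point $q_{ij}\le2L$ always, and $q_{ij}=O(L^2/C)$ when $j\notin I$. For $\re\lambda\ge0$ we have $|T_{ii}|\ge\mu$ and $|T_{ij}|\le2q_{ij}$ for $j\ne i$. Multiply the columns outside $I$ by $\sqrt C$. A row in $I$ then has off-diagonal sum $O(L^2/\sqrt C)$. Any other row has off-diagonal sum $O(L)$ and a diagonal entry of modulus at least $\mu\sqrt C$. By strict diagonal dominance, $T(\lambda)$ is nonsingular.
\end{proof}

There are no other stable equilibria.

\begin{theorem}\label{landscape}
For every anti-Hebbian network there is $C_0$ such that, for $C\ge C_0$, the stable equilibria are exactly the $X_I$ with $I$ a kernel of $D$. Every other equilibrium is unstable. For reciprocal networks, $C_0$ can be chosen to depend only on $\Delta$ and $\mu$.
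\end{theorem}
\begin{proof}
Take an equilibrium whose active set $I$ is not a kernel. By Lemma \ref{kernel}, there is no synapse within $I$. So the set $H$ of silent neurons without an active predecessor is nonempty. Order the neurons by activity, breaking ties by index, and let $\sigma(i)$ be the highest predecessor of $i$. If $i\in H$, Lemma \ref{kernel} shows that $\sigma(i)$ exists, that $y_{\sigma(i)}>\eta$, and hence that $\sigma(i)$ has no active predecessor. Thus $\sigma$ maps $H$ into itself and has a cycle $\Gamma$ there.

On $H$ we have $\ln3<z_i\le2L$ and $\ln y_i=-z_i+O(1)$. By \eqref{eq}, $z_i/(Cy_iy_{\sigma(i)}^2)$ lies in $[\mu,\Delta\mu^{-2}]$. Taking logarithms,
\[
(z_i-L/3)+2(z_{\sigma(i)}-L/3)=O(\ln L).
\]
Choosing $i\in\Gamma$ to maximize $|z_{\sigma(i)}-L/3|$ shows that $z_i=L/3+O(\ln L)$ on all of $\Gamma$. Since $q_{ij}\le\mu^{-2}q_{i\sigma(i)}$ for every predecessor $j$, for large $C$ we obtain
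\begin{equation}\label{cycle}
q_{i\sigma(i)}\ge\frac{\mu^2a_iz_i}{\Delta}\ge\frac{\mu^3L}{4\Delta}\qquad(i\in\Gamma).
\end{equation}

\noindent\textbf{Case I: general networks.} Suppose that such equilibria fail to be unstable along a sequence $C\to\infty$. Pass to a subsequence on which the cycle is fixed and the bounded matrices $[(1-y_i)q_{ij}/L]$ converge to a matrix $A$. This matrix is nonnegative and, by \eqref{cycle}, positive along a cycle. By the Perron--Frobenius theorem it has a positive eigenvalue. Its trace is zero, so it also has an eigenvalue $-\zeta_0$ with $\re\zeta_0>0$. Locally uniformly on $\re\zeta>0$, we have $h_{ij}\to0$ at $\lambda=L\zeta$, and therefore
\[
L^{-1}\diag(1-y)\,T(L\zeta)\longrightarrow\zeta\,\mathrm{Id}+A .
\]
By Hurwitz's theorem, $\det T(L\zeta)$ eventually has a zero near $\zeta_0$. This is a contradiction.

\noindent\textbf{Case II: reciprocal networks.} Now $\sigma(\sigma(i))$ is at least as high as $i$, so $\Gamma$ is a pair $\{i,j\}$. For real $\lambda>0$ the matrix $\diag(y)T(\lambda)$ is symmetric, and it is positive definite for large $\lambda$. Take $\lambda=\sqrt L$, so that every $h_{km}\le L^{-1/2}$. On the vector with $\xi_i=1$, $\xi_j=-1$ and all other entries zero, its quadratic form is at most
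\[
\sum_{k\in\{i,j\}}y_k\Bigl[\frac{\sqrt L+a_k}{1-y_k}+\frac{a_kz_k}{\sqrt L}-q_{k\sigma(k)}\Bigr]
\le(y_i+y_j)\Bigl[6\sqrt L-\frac{\mu^3L}{4\Delta}\Bigr].
\]
This is negative once $L>(24\Delta/\mu^3)^2$. By continuity, $T(\lambda)$ is singular at some real $\lambda>\sqrt L$.
\end{proof}

The unidirectional and bidirectional motifs of \cite{gong} have one and two kernels respectively. A directed odd cycle has none, so it eventually has no stable equilibrium at all. Every kernel is a maximal independent set of the underlying undirected graph, and there are at most $3^{n/3}$ of these \cite{moon}. This bounds the memory capacity under strong anti-Hebbian plasticity, and disjoint reciprocal triangles attain the bound.

\subsection{Approximation guarantee}
For the rest of Section III the network is reciprocal and the initial state is admissible. The landscape is independent of the costs and can contain very poor solutions. On a star with equal costs, one stable equilibrium silences all the leaves, at cost $(n-1)\OPT$. We show that the flow avoids such solutions.

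Put $v_{ij}=-w_{ij}$, which stays nonnegative. Then $\dot x_i\le-a_ix_i$, and consequently
\begin{equation}\label{basic}
\psi_i\le1,\qquad 1-y_i\ge1/e,\qquad |z_iy_i|\le1/2
\end{equation}
for all $t\ge0$. The key identities are
\begin{equation}\label{budget}
\dot\psi_i=a_iz_iy_i-\sum_{j\sim i}v_{ij}y_iy_j,\qquad
\frac{d}{dt}\frac{v_{ij}^2}{2C\gamma_{ij}}=v_{ij}y_iy_j-\frac{b_{ij}v_{ij}^2}{C\gamma_{ij}} .
\end{equation}
Apart from decay terms, each edge withdraws the same amount from the budgets $\psi_i$ and $\psi_j$ of its ends, and records that amount in its squared weight.

In particular, $R=\psi_i+v_{ij}^2/(2C\gamma_{ij})$ satisfies $\dot R\le1-2\mu(R-1)$ and $R(0)\le1+1/(2\mu)$. So $R\le1+1/(2\mu)$ for all time, which gives
\begin{equation}\label{vbound}
v_{ij}\le2\sqrt C/\mu .
\end{equation}
For $\theta\in(0,1/4]$ we use the condition
\begin{equation}\label{strong}
L\ge1,\qquad C^{1/8}\ge100\,\Delta L^2/(\mu\theta)^2 .
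\end{equation}
It holds whenever $C\ge K(\Delta/(\mu\theta)^2)^9$, for an absolute constant $K$.

\begin{lemma}\label{lock}
Assume \eqref{strong}, and let $y_j(t_0)\ge\theta$ at some $t_0\ge\theta$. Then for all $t\ge t_0$ we have $y_j(t)\ge\theta$, and $y_i(t)<C^{-3/4}$ for every $i\sim j$. Moreover, $j$ is active for all $t\ge t_0+\mu^{-1}\ln(2\ln(1/\theta))$.
\end{lemma}
\begin{proof}
We first show that $y_j(t)\ge\theta$ and $y_i(t)\ge C^{-3/4}$ cannot both hold at a time $t\ge\theta$. Let $\ell_k=-\ln y_k$, so that $\ell_k\ge\max\{z_k,0\}$. By \eqref{basic},
\begin{equation}\label{ell}
\dot\ell_k\ge-\ell_k+e^{-1}\sum_{m\sim k}v_{km}y_m .
\end{equation}
Suppose both inequalities hold, so that $\ell_i(t),\ell_j(t)\le L$, and put $s=\theta/L$. On $[t-s,t]$, for $k\in\{i,j\}$, inequality \eqref{ell} gives $\ell_k\le e^s\ell_k(t)\le\ell_k(t)+1/2$. On this interval we therefore have $y_j\ge\theta/2$, $y_i\ge C^{-3/4}/2$ and $\ell_i\le2L$. The synaptic equation then yields $v_{ij}(t-s+u)\ge\mu C^{1/4}\theta u/6$ for $0\le u\le s$. Integrating \eqref{ell} and using \eqref{strong},
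\[
\ell_i(t)\ge-2\theta+\frac{\mu C^{1/4}\theta^4}{24eL^2}>L,
\]
a contradiction.

As long as $y_j\ge\theta$, the inhibition received by $j$ is therefore at most $2\Delta C^{-1/4}/\mu\le\mu/2$, by \eqref{vbound}. Hence $\dot z_j\le-a_j(z_j-1/2)$. At $y_j=\theta$ we have $z_j\ge\ln3>1/2$, so $y_j$ cannot fall below $\theta$. Finally,
$z_j(t)\le1/2+e^{-\mu(t-t_0)}\ln(1/\theta)$, which is at most $1<\ln3$ from the stated time onward.
\end{proof}

\begin{theorem}\label{approx}
Let $0<\delta\le1$ and $\theta=\delta\min_ip_i/8$, and assume \eqref{strong}. For every admissible initial state of a reciprocal network and every
\[
t\ge\theta+\mu^{-1}\ln(2\ln(1/\theta)),
\]
the silent set $S(t)$ is a vertex cover with $p(S(t))\le(2+\delta)\OPT$.
\end{theorem}
\begin{proof}
By Lemma \ref{lock}, no two neighbors are both active after time $\theta$, so $S(t)$ is a cover. The lemma also gives $S(t)\subseteq S_0:=\{i:y_i(\theta)<\theta\}$. For each edge define $m_{ij}=\int_0^\theta v_{ij}y_iy_j\,dt\ge0$. By \eqref{basic} and \eqref{budget},
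\[
\Bigl|\sum_{j\sim i}m_{ij}-p_i+\psi_i(\theta)\Bigr|\le\theta/2 .
\]
Thus $\sum_jm_{ij}\le(1+\delta/8)p_i$ for every $i$. For $i\in S_0$ we have $\psi_i(\theta)\le4\theta/3$, and so $\sum_jm_{ij}\ge(1-\delta/4)p_i$. Every edge has at most two ends in $S_0$ and at least one end in an optimal cover. Therefore
\begin{equation}\label{dual}
(1-\delta/4)\,p(S_0)\le2\sum_{ij\in E}m_{ij}\le2(1+\delta/8)\OPT .
\end{equation}
Since $2(1+\delta/8)/(1-\delta/4)\le2+\delta$, the claim follows.
\end{proof}

The network size does not appear in the required strength or time. The accounting in \eqref{dual} uses only that inhibition is symmetric. Plasticity creates this inhibition from zero weights, and it also stores the evidence of near-optimality. Indeed, if $U^0=0$, then \eqref{budget} shows that $w_{ij}(\theta)^2/(2C\gamma_{ij})$ lies between $e^{-2\theta}m_{ij}$ and $m_{ij}$. The squared weights at time $\theta$ are thus a nearly feasible solution of the dual linear program.

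\subsection{Convergence analysis}
Theorem \ref{approx} holds whether or not the trajectory settles. Convergence is more delicate, because the network has oscillatory instabilities (Section IV-C). It does follow once a maximal independent set has been selected.

\begin{lemma}\label{conv}
Assume $C\ge C_1$ and \eqref{strong}. Let $I$ be a maximal independent set, and suppose that at some time $t_0\ge\theta$ we have $y_j(t_0)\ge\theta$ for all $j\in I$. Then the solution converges exponentially to $X_I$.
\end{lemma}
\begin{proof}
The proof uses a Lyapunov function centered at $X_I$. See Appendix A.
\end{proof}

To see which set is selected, put $\tau=\sqrt C\,t$ and $U=v/\sqrt C$. The decay terms acquire a factor $C^{-1/2}$. On bounded intervals of $\tau$, the solution therefore converges as $C\to\infty$ to the solution of
\begin{equation}\label{limit}
z_i'=\sum_{j\sim i}U_{ij}y_j,\qquad U_{ij}'=\gamma_{ij}y_iy_j
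\end{equation}
with initial data $(p,U^0)$. Here each $y_i$ is nonincreasing, each $U_{ij}$ increases, and $\psi_i+\sum_{j\sim i}U_{ij}^2/(2\gamma_{ij})$ is conserved. Call $i$ a \emph{survivor} if $y_i(\infty)>0$. Since $U$ is bounded, the survivors form an independent set.

We also use the margin
\[
\Lambda_j=\psi_j-\sum_{i\sim j}\psi_i .
\]
Whatever an edge withdraws from $j$, it also withdraws from a neighbor of $j$. Hence $\Lambda_j$ is nondecreasing along \eqref{limit}. Along the original system, \eqref{basic} and \eqref{budget} give $\dot\Lambda_j\ge-(\Delta+1)$.

\begin{lemma}\label{generic}
For Lebesgue-almost every $(p,U^0)\in(0,1]^V\times(0,1]^E$, the survivors of \eqref{limit} form a maximal independent set.
\end{lemma}
\begin{proof}
The flow of \eqref{limit} preserves volume. A set of exceptional trajectories of positive measure would sweep out a volume growing linearly in time, but only a polylogarithmic volume is available to them. See Appendix B for details.
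\end{proof}

\begin{theorem}\label{main}
Fix a reciprocal network. For almost every $(p,U^0)\in(0,1]^V\times(0,1]^E$ there is a maximal independent set $I$ with
\[
p(V\setminus I)\le2\,\OPT
\]
such that the solution starting from \eqref{init} converges exponentially to $X_I$ for all sufficiently large $C$. The threshold on $C$ may depend on $(p,U^0)$.
\end{theorem}
\begin{proof}
Let $I$ be the set of survivors, which is maximal by Lemma \ref{generic}. Along \eqref{limit}, the numbers $m_{ij}=\int_0^\infty U_{ij}y_iy_j\,d\tau$ satisfy $\sum_jm_{ij}=p_i-\psi_i(\infty)$. This is at most $p_i$, with equality for $i\notin I$. As in \eqref{dual}, $p(V\setminus I)\le2\sum_{ij\in E}m_{ij}\le2\OPT$.

For $j\in I$ we have $\Lambda_j(\tau)\to\psi_j(\infty)>0$. Choose $\tau_0$ and $\theta\in(0,1/4]$ with $\Lambda_j(\tau_0)>(\Delta+3)\theta$ for all $j\in I$. For large $C$, the original solution satisfies the same inequalities at $t=\tau_0/\sqrt C\le\theta$. At $t=\theta$ it then has $\psi_j\ge\Lambda_j\ge2\theta$, and hence $y_j\ge\theta$. Lemma \ref{conv} completes the proof.
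\end{proof}

In particular, if $(p,U^0)$ is drawn from any probability density, the probability of converging to a stable equilibrium within a factor two of optimal tends to one as $C\to\infty$.

\section{Implementation in specific networks}
\subsection{Mixed networks and choke points}
In the simulations of \cite{gong}, only some synapses are made strongly anti-Hebbian. To cover this setting, add to an anti-Hebbian network on $D$ any \emph{background} synapses. These obey \eqref{model} with fixed coefficients $c_{ij}$ of either sign, and loops are allowed. Let $\Sigma_I$ be the system formed by the neurons of $I$ and the background synapses among them. Write $\mathcal N(\cdot)$ for the number of stable equilibria of a system.

\begin{theorem}\label{mixed}
Suppose that, for each kernel $I$ of $D$, all equilibria of $\Sigma_I$ are hyperbolic. Then for all sufficiently large $C$ the mixed network has exactly $\sum_I\mathcal N(\Sigma_I)$ stable equilibria, where the sum runs over the kernels of $D$.
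\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

For example, join two subnetworks $A$ and $B$ by one strong reciprocal link between $i\in A$ and $j\in B$. The kernels are $V\setminus\{i\}$ and $V\setminus\{j\}$. Under the hyperbolicity assumption, the count is therefore
\[
\mathcal N(A-i)\,\mathcal N(B)+\mathcal N(A)\,\mathcal N(B-j).
\]
If the background is Hebbian, Theorem \ref{hebb} supplies this assumption and gives $\mathcal N(\Sigma_I)=1$. Then $m$ disjoint strong reciprocal links create exactly $2^m$ stable equilibria, however large the network is.

\subsection{The factor two is sharp}
Take the path $1$--$2$--$3$--$4$ with all $a_i,b_{ij},\gamma_{ij}$ equal to $1$, with $U^0=0$, and with costs $(\alpha,1,1,\alpha)$, where $0<\alpha<1/2$. In \eqref{limit}, symmetry gives $y_2=y_3$, so neither $2$ nor $3$ survives.

Suppose that $1$ does not survive either. The conservation laws give $U_{12}^2\to2\alpha$ and $U_{23}^2\to2(1-\alpha)$. Then $z_2'/z_1'\ge U_{23}/U_{12}$, whose limit exceeds $1$, while $z_1\to\infty$. So eventually $z_2>z_1$, that is, $\Lambda_1>0$. Since $\Lambda_1$ is nondecreasing, neuron $1$ survives after all.

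The survivors are thus $\{1,4\}$. This persists for nearby data, because $\Lambda_1,\Lambda_4>0$ at a finite time is an open condition. By the proof of Theorem \ref{main}, for large $C$ the network selects the cover $\{2,3\}$. Its cost is $2$, whereas $\{1,3\}$ costs $1+\alpha$. As $\alpha$ is arbitrary, the factor in Theorem \ref{main} cannot be lowered.

\subsection{Complete graphs}
On the complete graph with $\Delta+1$ neurons and unit parameters, there is a uniform equilibrium with $C=z(1+e^z)^3/\Delta$. Put $\rho=z(1-y)$. By \eqref{T}, its stability is decided by
\[
\lambda^2+(2+\rho\nu)\lambda+1+\rho(1+2\nu)=0,\qquad\nu\in\{1,-1/\Delta\}.
\]
For $\Delta=1$, a real root crosses zero at $\rho=1$, which is the pitchfork of \cite{gong}. For $\Delta\ge2$ the constant term stays positive, and stability is lost through imaginary eigenvalues at $\rho=2\Delta$. In that case the uniform equilibrium, whose active set is not a kernel, is stable for all $C\le e^{6\Delta}$. So $C_0$ in Theorem \ref{landscape} must in general grow at least exponentially with the degree. The guarantee of Theorem \ref{approx} sets in much earlier, at polynomial strength.

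\section{Conclusions}
We have determined the stable equilibria of input-free logistic networks of any size under Hebbian plasticity and, without self-synapses, under strong anti-Hebbian plasticity. The first gives one attractor, and the second gives one stable equilibrium per kernel of the connectivity graph. In reciprocal networks, the resulting non-convexity is compatible with a global guarantee: from an initial state encoding the costs, the dynamics approximate an NP-hard objective with the sharp factor two.

The dynamical results require symmetric parameters and admissible initial states. Theorem \ref{main} lets $C$ depend on the rescaled initial state, and it does not cover exactly zero initial weights, for which only Theorem \ref{approx} applies. We have not shown that almost every trajectory converges at a fixed large $C$. This remains open, as does the effect of persistent inputs.

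\section*{Appendix}
\subsection*{A. Proof of Lemma \ref{conv}}
Stars denote values at $X_I$, and tildes denote differences from them. We use the Bregman-type function
\[
W=\sum_i\bigl(\psi_i-\psi_i^*-y_i^*\tilde x_i\bigr)+\sum_{ij\in E}\frac{\tilde w_{ij}^2}{2C\gamma_{ij}},
\]
in the spirit of the Lyapunov functions of \cite{dong,seung}. It is nonnegative and proper, and near $X_I$ it is comparable to the squared distance from $X_I$. Put $P_i=\tilde x_i\tilde y_i$. By convexity, $P_i$ is at least the $i$th term of the first sum. Using $y_iy_j-y_i^*y_j^*=\tilde y_iy_j+\tilde y_jy_i-\tilde y_i\tilde y_j$, we find
\[
\dot W=-\sum_ia_iP_i-\sum_{ij\in E}\frac{b_{ij}\tilde w_{ij}^2}{C\gamma_{ij}}+\sum_{ij\in E}(w_{ij}+w_{ij}^*)\tilde y_i\tilde y_j .
\]
Every edge has an end $i\notin I$, and this end has a neighbor in $I$. By Lemma \ref{lock}, $y_i<C^{-3/4}$ for $t\ge t_0$. By Lemma \ref{kernel} and \eqref{strong}, $y_i^*\le\eta\le C^{-3/4}$. The synaptic equation then gives $|w_{ij}^*|\le C^{1/4}/\mu$ and, for large $t$, $|w_{ij}|\le2C^{1/4}/\mu$.

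Since $\phi'\le\phi$, we have $\tilde y_k^2\le\max\{y_k,y_k^*\}P_k$ for every $k$. Each term of the last sum is thus at most
\[
3\mu^{-1}C^{-1/8}\sqrt{P_iP_j}\le\tfrac32\mu^{-1}C^{-1/8}(P_i+P_j).
\]
By \eqref{strong}, these terms total at most $(\mu/2)\sum_iP_i$. Hence $\dot W\le-(\mu/2)W$ for large $t$. \hfill$\square$

\subsection*{B. Proof of Lemma \ref{generic}}
Use the coordinates $(z,U)$. In them, the flow $\Phi_\tau$ of \eqref{limit} has zero divergence, and the null sets are the same as in $(p,U)$. Fix a non-maximal independent set $I$. Let $J$ be the set of its neighbors and let $H=V\setminus(I\cup J)$, which is nonempty.

For an integer $M$, consider the Borel set of initial data with survivor set $I$ for which all $p_i$, all $U^0_{ij}$, and all $y_j(\infty)$ with $j\in I$ are at least $1/M$. Countably many such sets cover the exceptional data. By inner regularity, it suffices to show that every compact subset $B$ of one of them has volume zero. Below, $K$ denotes constants depending only on the network and $M$. Recall that $1/M\le U_{ij}\le K$.

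\emph{Step 1: decay rates.} For $i\in J$ we have $z_i'\ge M^{-2}$, so $y_i\le Ke^{-\tau/K}$. For $j\in H$, neither $j$ nor any of its neighbors survives. So the nondecreasing function $\Lambda_j$ tends to $0$, and $\Lambda_j\le0$ at all times. With \eqref{basic}, which also holds for \eqref{limit}, this gives
\[
y_j\le\psi_j\le\sum_{i\sim j}\psi_i\le e\sum_{i\sim j}y_i\le eMz_j' .
\]
Therefore $(e^{z_j})'\ge(1-y_j)/(eM)\ge1/(e^2M)$. Consequently $y_k\le K/(1+\tau)$ for all $k\notin I$. Substituting this into \eqref{limit},
\begin{equation}\label{box}
\ln\frac{1+\tau}{K}\le z_j(\tau)\le K\ln(2+\tau)\qquad(j\in H).
\end{equation}

\emph{Step 2: thin fibers.} Let $Z$ consist of the $z_j$ with $j\in H$ and the weights of the edges inside $H$, and let $\pi$ be the projection onto $Z$. Among the other coordinates, the weights and the $z_j$ with $j\in I$ are bounded. For $i\in J$, put
\[
\beta_i=\sum_{j\in I,\ j\sim i}U_{ij}y_j ,
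\]
which is a function of those bounded coordinates. All neighbors of $I$ lie in $J$, so $|\beta_i'|\le Ke^{-\tau/K}$. It follows that $|\int_0^\tau\beta_i-\tau\beta_i(\tau)|\le K$. Also $|z_i'-\beta_i|\le K/(1+\tau)$ by Step 1. Hence $|z_i(\tau)-\tau\beta_i(\tau)|\le K\ln(2+\tau)$. By Fubini's theorem and preservation of volume,
\begin{equation}\label{fiber}
\vol B=\vol\Phi_\tau B\le K\ln^{|J|}(2+\tau)\,\vol(\pi\Phi_\tau B).
\end{equation}

\emph{Step 3: disjoint projections.} Let $F$ be the vector field \eqref{limit} of the subgraph induced on $H$. Along trajectories from $B$ we have $|Z'-F(Z)|\le Ke^{-\tau/K}$. Consider the convex region defined by the lower bounds in \eqref{box} and by $0\le U_{ij}\le K$. These regions shrink as $\tau$ grows. Every partial derivative of $F$ contains a factor $y_j$, so on the region for time $\tau$ the Lipschitz constant of $F$ is at most $K/(1+\tau)$.

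Suppose that two trajectories from $B$ satisfy $Z(\tau_1)=\hat Z(\tau_1+d)$ with $d>0$. The difference $r(\tau)=Z(\tau)-\hat Z(\tau+d)$ obeys
\[
|r'|\le\frac{K}{1+\tau}|r|+Ke^{-\tau/K},\qquad r(\tau_1)=0 .
\]
Gronwall's inequality, applied backward in time, gives
\[
|r(0)|\le K\int_0^\infty(1+\tau)^Ke^{-\tau/K}\,d\tau .
\]
This bound is finite and independent of $\tau_1$ and $d$. So $\hat z_j(d)$ is bounded by a constant for $j\in H$, and \eqref{box} forces $d<d_0$ for a constant $d_0$. The compact sets $\pi\Phi_{kd_0}B$, $k=1,2,\dots$, are therefore pairwise disjoint.

\emph{Step 4: counting volume.} By \eqref{box}, the first $m$ of these sets lie in a box of volume at most $K\ln^{|H|}(2+md_0)$. Summing \eqref{fiber} over them gives
\[
m\vol B\le K\ln^{n}(2+md_0).
\]
Letting $m\to\infty$ shows that $\vol B=0$. \hfill$\square$

\subsection*{C. Proof of Theorem \ref{mixed}}
Constants may now depend on the whole network, and predecessors refer to $D$. The equilibrium equations are still $y_i=Y(u_i)$, with a fixed quadratic form in $y$ added to each $u_i$. Here $Y$ is defined on all of $\mathbb R$, because $z(1+e^z)$ is an increasing bijection. Each $z_i$ is bounded below and is at most $2L$.

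Take any sequence of equilibria with $C\to\infty$. Pass to a subsequence on which $z_i$ converges for $i$ in some set $I$ and tends to infinity otherwise. As in Lemma \ref{kernel}, a neuron with a predecessor in $I$ has $y_i=O(L/C)$. A neuron whose predecessors all have $y_j=O(L/C)$ has bounded $u_i$, and so lies in $I$.

Suppose $I$ is not a kernel. Let $H$ be the set of neurons outside $I$ with no predecessor in $I$. After passing to a further subsequence, $\sigma$ is fixed and maps $H$ into itself, as in Theorem \ref{landscape}. On $H$ the background changes $a_iz_i$ only by $o(1)$, so \eqref{cycle} still holds. The background adds only bounded terms to $T$, so Case I of that proof applies. These equilibria are eventually unstable.

Suppose $I$ is a kernel. Then $Cy_i^2\to0$ for $i\notin I$, so the activities on $I$ converge to those of an equilibrium $X^*$ of $\Sigma_I$. There are finitely many such $X^*$, since they are hyperbolic and lie in a compact set.

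Conversely, fix $I$ and $X^*$, and let $y_I$ range over a small neighborhood of its value at $X^*$. For $i\notin I$, $u_i$ is of order $C$ and $|Y'(u_i)|=O(L/C^2)$. For a fixed large $K$, the equations outside $I$ therefore define a contraction on $[0,KL/C]^{V\setminus I}$. Its fixed point has $C^1$ norm $O(L/C)$ as a function of $y_I$. Substituting it into the equations on $I$ perturbs those of $\Sigma_I$ by $O(L^2/C)$ in $C^1$. Since $X^*$ is nondegenerate, exactly one equilibrium of the mixed network arises near $X^*$, and it converges to $X^*$ on $I$.

To decide its stability, multiply row $i$ of $T$ by $1-y_i$, and split the result into blocks indexed by $I$ and $V\setminus I$. The following estimates are uniform on $\re\lambda\ge0$. The first diagonal block differs by $o(1)$ from the corresponding matrix of $\Sigma_I$. The upper right block is $O(L^2/C)$, and the lower left block is $O(L)$. The second diagonal block is within $o(1)$ of a diagonal matrix whose entries have real part at least $\mu$, so its inverse is bounded.

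The Schur complement thus converges uniformly to the matrix of $\Sigma_I$, which has the form $\lambda\,\mathrm{Id}+O(1)$. If $X^*$ is stable, the complement is eventually nonsingular on the closed right half-plane. If $X^*$ is unstable, Hurwitz's theorem gives a singular point in the open right half-plane.

Each pair $(I,X^*)$ with $X^*$ stable therefore contributes one stable equilibrium, and distinct pairs contribute distinct ones. A sequence of further stable equilibria with $C\to\infty$ would have a subsequence contradicting one of the two cases above. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{dong} D. W. Dong and J. J. Hopfield, ``Dynamic properties of neural networks with adapting synapses,'' \emph{Network}, vol. 3, 1992.
\bibitem{kozachkov} L. Kozachkov, M. Lundqvist, J.-J. Slotine, and E. K. Miller, ``Achieving stable dynamics in neural circuits,'' \emph{PLoS Comput. Biol.}, vol. 16, 2020.
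\bibitem{centorrino} V. Centorrino, F. Bullo, and G. Russo, ``Modeling and contractivity of neural-synaptic networks with Hebbian learning,'' arXiv:2204.05382.
\bibitem{clark} D. G. Clark and L. F. Abbott, ``Theory of coupled neuronal-synaptic dynamics,'' \emph{Phys. Rev. X}, vol. 14, 2024.
\bibitem{gong} L. Gong, X. Chen, and S. Ching, ``Strong anti-Hebbian plasticity alters the convexity of network attractor landscapes,'' arXiv:2312.14896.
\bibitem{tank} J. J. Hopfield and D. W. Tank, ``Neural computation of decisions in optimization problems,'' \emph{Biol. Cybern.}, vol. 52, 1985.
\bibitem{vidyasagar} M. Vidyasagar, ``Minimum-seeking properties of analog neural networks with multilinear objective functions,'' \emph{IEEE Trans. Autom. Control}, vol. 40, 1995.
\bibitem{mooij} N. Mooij and I. Kryven, ``Finding large independent sets in networks using competitive dynamics,'' arXiv:2409.01336.
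\bibitem{guigues} L. Guigues, ``Graph normalization: Fast binarizing dynamics for differentiable MWIS,'' arXiv:2605.05330.
\bibitem{geneson} J. Geneson, ``A six-neuron counterexample to the target-free clique conjecture,'' arXiv:2607.21396.
\bibitem{khot} S. Khot and O. Regev, ``Vertex cover might be hard to approximate to within $2-\varepsilon$,'' \emph{J. Comput. Syst. Sci.}, vol. 74, 2008.
\bibitem{openai} OpenAI, ``The factor-two hardness threshold for vertex cover,'' preprint, github.com/openai/math, 2026.
\bibitem{bye} R. Bar-Yehuda and S. Even, ``A linear-time approximation algorithm for the weighted vertex cover problem,'' \emph{J. Algorithms}, vol. 2, 1981.
\bibitem{kvy} S. Khuller, U. Vishkin, and N. Young, ``A primal-dual parallel approximation technique applied to weighted set and vertex cover,'' \emph{J. Algorithms}, vol. 17, 1994.
\bibitem{pehlevan} C. Pehlevan, A. M. Sengupta, and D. B. Chklovskii, ``Why do similarity matching objectives lead to Hebbian/anti-Hebbian networks?'' \emph{Neural Comput.}, vol. 30, 2018.
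\bibitem{du} S. S. Du, W. Hu, and J. D. Lee, ``Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced,'' \emph{Adv. Neural Inf. Process. Syst.}, 2018.
\bibitem{moon} J. W. Moon and L. Moser, ``On cliques in graphs,'' \emph{Israel J. Math.}, vol. 3, 1965.
\bibitem{seung} H. S. Seung, T. J. Richardson, J. C. Lagarias, and J. J. Hopfield, ``Minimax and Hamiltonian dynamics of excitatory-inhibitory networks,'' \emph{Adv. Neural Inf. Process. Syst.}, 1997.
\end{thebibliography}

\end{document}
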